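# A sharp threshold for rotationally invariant estimation of block-structured signals, and the full-rank block spherical integral

Claude

*Autonomous unpublished manuscript*

## Abstract

In many fields, data arrive as several large matrices that share rows or columns. For a single matrix of extensive rank, singular value shrinkage is the optimal rotationally invariant denoiser, and there is no detectability threshold. We show that this picture changes as soon as there are two matrices.

We study signals whose independent Gaussian blocks are indexed by the edges of a fixed connected multigraph. Each vertex applies an unknown rotation, Gaussian noise is added, and all block sizes grow proportionally. The estimator is given the unrotated signal, or *template*. Let $\lambda$ be the top eigenvalue of the adjacency matrix weighted by the squared signal-data correlations. We prove:

1. For $\lambda<1$, the rotations cannot be estimated, and the template does not improve on linear shrinkage at leading order.
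2. For $\lambda>1$, a polynomial-time algorithm recovers every rotation with an explicit positive overlap. It also beats every template-free denoiser by a constant fraction of the error.
3. The full-rank block spherical integral has an explicit limit for $\lambda<1$. For $\lambda>1$ it is not determined by the separate distributions of its two arguments.

One rectangular matrix and one symmetric matrix are the only structures without this transition. For matrices with arbitrary bounded spectra that share their rows, we also find the exact threshold for amplifying a weak hint, within the class of polynomial estimators linear in the hint. It is given by the $L^2$ norms of the singular vector overlap functions.

## I. Introduction

High-dimensional measurements rarely come alone. The same neurons are recorded in several sessions, the same genes are profiled in several tissues, and the same assets are observed in several periods. The resulting matrices share some of their row and column spaces. Given such data one may wish to (1) remove the noise, (2) align the data with a reference expressed in another basis, and (3) know when either task is possible.

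For one matrix the theory is well developed. At finite rank, a signal is visible in the singular vectors only above a critical strength [2, 3]. At extensive rank, Landau, Mel and Ganguli [1] computed the overlaps between signal and data singular vectors and found no such threshold. They also obtained the optimal rotationally invariant denoiser (see also [4–6]). This denoiser appears to require the unknown signal, but it can be computed from the data and the noise law. Knowing the signal up to rotation therefore brings no advantage.

The calculation in [1] rests on a *block spherical integral*, an average over block-diagonal rotations. Its authors evaluated it when one argument has rank one, and related it to operator-valued free probability. That calculus applies to any number of blocks. It is thus natural to expect the whole theory to extend: the full-rank integral should depend only on the operator-valued distributions of its arguments, and knowing the signal up to rotation should remain useless.

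In this work we show, for Gaussian signals, that this extension holds below a sharp threshold and fails above it. The threshold is the same for information-theoretic and for polynomial-time recovery, and it does not depend on the aspect ratios. For $d$ symmetric matrices with signal-data correlation $\rho$, it is $d\rho^2=1$. Above it, our estimate of the rotation has squared overlap $1-1/(d\rho^2)$. This is the formula of the rank-one spiked model, in a problem with order $N^2$ unknowns.

Section II explains why two matrices differ from one, and Section III defines the model. Section IV states the threshold and its consequence for the block spherical integral. Section V turns to arbitrary spectra, and Section VI discusses earlier work and limitations. All proofs are in the appendices.

## II. A Motivation: One Matrix Versus Two

Suppose that $d$ symmetric $N\times N$ matrices are known up to one common rotation. They contain about $dN^2/2$ parameters, and the rotation accounts for about $N^2/2$ of them.

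For $d=1$, the remaining parameters are $N$ eigenvalues. They are a vanishing fraction of the total, so it is plausible that knowing them does not help. For $d=2$, half of all parameters are invariant under rotation. They include the trace of every product of the two matrices. The limiting values of these traces are universal for Gaussian signals, but their $O(1)$ fluctuations identify the particular signal.

There are $d^n$ products of length $n$, and each retains a squared correlation $\rho^{2n}$ with its noisy version. This suggests a transition at $d\rho^2=1$. The count alone does not show that these small fluctuations can change the leading-order denoising error. We prove that they do.

## III. Mathematical Preliminaries

Fix a connected multigraph with at least one edge and vertices $a=1,\dots,k$. Vertex $a$ carries a dimension $N_a$, and $N=\sum_aN_a$. Every oriented edge $e:a\to b$ has a reverse $\bar e:b\to a$, and a loop is its own reverse.

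A *standard Gaussian family* consists of centered Gaussian $N_a\times N_b$ matrices $Y_e$, with $Y_{\bar e}=Y_e^T$ and
$$
\mathbb E\,(Y_e)_{ij}(Y_f)_{i'j'}=\delta_{fe}\,\delta_{ii'}\delta_{jj'}+\delta_{f\bar e}\,\delta_{ij'}\delta_{ji'}.\tag{1}
$$
An ordinary edge thus carries i.i.d. entries, and a loop carries a GOE matrix. Put $\langle M,M'\rangle_e=\operatorname{Tr}M^TM'$ for an ordinary edge and half of this for a loop. Then $Y_e$ is a standard Gaussian vector of dimension $n_e=N_aN_b$ or $N_a(N_a+1)/2$, respectively. The symbols $\sum'_e$ and $\prod'_e$ count each unoriented edge once.

Let $Y$ and $X$ be standard Gaussian families and let $O_a$ be Haar orthogonal matrices, all independent. The signal and data are
$$
S_e=O_aY_eO_b^T,\qquad R_e=\rho_eS_e+\sqrt{1-\rho_e^2}\,X_e,\tag{2}
$$
with known, fixed $\rho_e=\rho_{\bar e}\in(0,1)$. The template $Y$ represents complete knowledge of the signal up to rotation. Equivalently, $Y$ and $R$ are two correlated recordings in different bases.

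**Denoising.** Without the template, the optimal denoiser is $\mathbb E[S_e|R]=\rho_eR_e$, with error $(1-\rho_e^2)n_e$. We define the *gain* $\Delta_e\ge0$ from the template by
$$
\mathbb E\,\big\|S_e-\mathbb E[S_e|R,Y]\big\|_e^2=(1-\rho_e^2)n_e-\Delta_e .\tag{3}
$$

**Alignment.** For an estimator with $\|\hat O_a\|_F^2=N_a$, the squared overlap is $(\operatorname{Tr}\hat O_a^TO_a/N_a)^2$.

**Detection.** Let $P$ be the law of $(R,Y)$, let $Q$ be the product of its marginals, and let $L=dP/dQ$.

**Walks.** For a walk $w=(e_1,\dots,e_n)$, write $\rho_w=\prod_t\rho_{e_t}$. Define
$$
A_{ab}=\sum_{e:a\to b}\rho_e^2,\qquad\text{so that}\qquad (A^n)_{ab}=\sum_{w:a\to b,\ |w|=n}\rho_w^2 .\tag{4}
$$
Let $\lambda$ be the top eigenvalue of $A$, and let $x$ be its positive unit eigenvector.

We use the normalized *letters* $r_e=R_e/(N_aN_b)^{1/4}$ and $y_e=Y_e/(N_aN_b)^{1/4}$, and the products $r_w=r_{e_1}\cdots r_{e_n}$ and $y_w=y_{e_1}\cdots y_{e_n}$. Colons denote Wick ordering. For a polynomial $F$ of a centered Gaussian vector $R$, this means $\mathopen{:}F(R)\mathclose{:}=\mathbb E_G\,F(R+iG)$, with $G$ an independent copy of $R$.

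Constants $c,C>0$ may depend on the graph, the $\rho_e$ and the limiting size ratios.

## IV. The Threshold for Block-Structured Signals

### A. Below the Threshold

**Theorem 1.** *In model (2), suppose that $\lambda<1$, and put $B=\exp[k\lambda/(1-\lambda)^2]$. For all block sizes:*

*(a) $\mathbb E_QL^2\le B$. In particular, no test separates $P$ from $Q$ with vanishing error.*

*(b) Every estimator of $O_a$ has expected squared overlap at most $N_a^{-1}\sqrt{B/(1-\lambda)}$.*

*(c) $\Delta_e\le CN$ for every edge.*

For proportional block sizes the error in (3) is of order $N^2$, so linear shrinkage is optimal up to a relative correction $O(1/N)$. The proof, in Appendix A, identifies $\mathbb E_QL^2$ with the generating function of invariant polynomials. These are generated by traces along closed walks, which (4) counts.

### B. Above the Threshold

**Theorem 2.** *In model (2), suppose that $\lambda>1$ and $N_a/N\to\beta_a>0$ for all $a$. There is a randomized polynomial-time algorithm, with input $(R,Y)$, that has the following properties.*

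*(a) For every vertex, its estimate $\hat O_a$ has squared overlap converging in probability to*
$$
q_a=\frac{x_a^2}{\omega_a}>0,\qquad \omega_a=\sum_b\big[(I-A/\lambda^2)^{-1}\big]_{ab}\,x_b^2\,\frac{\beta_a}{\beta_b}.\tag{5}
$$

*(b) For every edge and all large $N$, its estimate of $S_e$ has mean squared error at most $(1-\rho_e^2)n_e-cN^2$.*

*Moreover, $\mathrm{KL}(P\|Q)\ge cN^2$ for all large $N$.*

Let $\ell$ be the smallest even integer with $\lambda^\ell\ge N^3$. The estimate $\hat O_a$ is the top eigenvector, rescaled, of an approximation to the following symmetric operator on $N_a\times N_a$ matrices:
$$
T(M)=\lambda^{-\ell}\sum_{w:a\to a,\ |w|=\ell}\rho_w\ \mathopen{:}r_w\mathclose{:}\;M\;\mathopen{:}y_w\mathclose{:}^{\,T}.\tag{6}
$$
In Appendix C we show that $T$ is asymptotically of rank one. In Appendix D we compute it efficiently and construct the denoiser.

The table gives some examples with equal correlations.

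| Structure | Threshold |
|---|---|
| $d$ symmetric matrices with one rotation | $d\rho^2=1$ |
| $d$ rectangular matrices sharing both rotations | $d\rho^2=1$ |
| $d$ rectangular matrices sharing only the row rotation | $d\rho^4=1$ |
| One symmetric matrix, rotated within $k$ diagonal blocks | $k\rho^2=1$ |

For a regular graph with equal correlations and equal block sizes, (5) reduces to $q_a=1-1/\lambda$.

A single edge or a single loop has $\lambda=\rho^2<1$. Any other connected graph has a vertex with two outgoing edges. Then $\lambda^2\ge(A^2)_{aa}>1$ once the $\rho_e$ are close to one. Hence **one rectangular matrix and one symmetric matrix are the only structures without a transition.**

For a fixed template, our denoiser transforms consistently with rotations of the data. Averaged over templates, it beats every template-free denoiser by $cN^2$. Above the threshold, therefore, no estimator based on the data alone can match the best rotationally invariant estimator for every signal.

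### C. The Full-Rank Block Spherical Integral

The normalizing constant of the posterior on the rotations is
$$
I(R,Y)=\int\exp\Big({\sum_e}'\frac{\rho_e}{1-\rho_e^2}\,\langle R_e,\,O_aY_eO_b^T\rangle_e\Big)\prod_a dO_a .\tag{7}
$$
Define
$$
F_0={\sum_e}'n_e\Big[\frac{\rho_e^2}{1-\rho_e^2}+\frac12\log(1-\rho_e^2)\Big].
$$

**Corollary 3.** *Let $N_a/N\to\beta_a>0$.*

*(a) If $\lambda<1$, then $\log I=F_0+O_{\mathrm{prob}}(N)$ under both $P$ and $Q$.*

*(b) If $\lambda>1$, then with probability tending to one, $\log I\ge F_0+cN^2$ under $P$, while $\log I\le F_0+o(N^2)$ under $Q$.*

The family $R$ has the same law under $P$ and $Q$, and so does $Y$. For $\lambda>1$, no formula in terms of their separate limiting operator-valued distributions can therefore give $N^{-2}\log I$. For one symmetric or one rectangular matrix, such a formula exists at every coupling [7, 8].

## V. Signals with Arbitrary Spectra

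We now allow the signals and noises of [1], including the extensive spike model. Consider $d$ sessions that share their $N$ rows:
$$
R_e=OY_eO_e^T+X_e\in\mathbb R^{N\times N_e},\qquad e=1,\dots,d .
$$
All matrices on the right are independent, and $O,O_e$ are Haar. Each $N_e/N$ has a positive finite limit. Each of $Y_e$ and $X_e$ is invariant in law under left and right rotations, has a deterministic limiting singular value distribution, and has bounded operator norm with probability tending to one.

Let $f_j$ and $g_l$ be the orthonormal polynomials of the limiting spectra of $R_eR_e^T$ and $Y_eY_e^T$. Set
$$
C^e_{jl}=\lim_{N\to\infty}\frac1N\operatorname{Tr}\big[f_j(R_eR_e^T)\,O\,g_l(Y_eY_e^T)\,O^T\big],\qquad \chi_e=\sum_{j,l\ge1}(C^e_{jl})^2 .
$$
When the left overlap function $\Phi_1$ of [1] exists, Parseval's identity gives
$$
\chi_e=\iint\big(\Phi_1(\hat s,s)-1\big)^2\,d\mu_{R_e}(\hat s)\,d\mu_{Y_e}(s),\tag{8}
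$$
where the $\mu$'s are the limiting distributions of the $N$ singular values, including zeros. Define
$$
\Lambda=\sum_e\frac{\chi_e}{1+\chi_e},
$$
where a term equals one if $\chi_e=\infty$.

Suppose we also receive a hint $H=\sqrt\varepsilon\,O+G$, where $G$ has independent $\mathcal N(0,1/N)$ entries. A *hint-linear* estimator is a finite sum of terms $p\,H\,p'$. Here $p$ is a noncommutative polynomial in the $R_eR_e^T$, $p'$ is one in the $Y_eY_e^T$, and neither depends on $N$. We require a nonzero limiting normalized Frobenius norm, and we rescale the estimator before computing its overlap.

**Theorem 4.** *Under these assumptions:*

*(a) If $\Lambda<1$, every hint-linear estimator has limiting squared overlap with $O$ at most $\varepsilon/(1-\Lambda)$.*

*(b) If $\Lambda>1$, there is $q>0$ such that, for every $\varepsilon>0$, some hint-linear estimator has limiting squared overlap at least $q$.*

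For two sessions the threshold is $\chi_1\chi_2=1$. For Gaussian signals and noise, the orthonormal polynomials are asymptotically Wick-ordered powers, and $C^e_{jl}=\rho_e^{2j}\delta_{jl}$. Then $\Lambda=\sum_e\rho_e^4$, in agreement with Theorems 1 and 2.

## VI. Discussion

Our results locate the limit of the single-matrix theory of [1] in the Gaussian block model. They also give the overlap function a second role. Each $\Phi_1$ varies without a threshold, but the norms (8) from several sessions combine to produce one.

Several ingredients have precedents.

- The generating function in Appendix A is known in gauge theory as the partition function of singlet states. Its divergence is the Hagedorn transition [9, 10], which has also been studied for quivers [11].
- Second-moment lower bounds are standard for spiked models [12], and Kunisky, Moore and Wein [13] developed invariant polynomial bases for orthogonally invariant inference.
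- A likelihood expansion over trees, analogous to ours over closed walks, gives the threshold for correlation detection in trees [14].
- Estimators built from walks of logarithmic length come from community detection [15, 16]. Theorem 4 is a threshold of Kesten–Stigum type.

Collins, Guionnet and Maurel-Segala [17] proved that multi-matrix spherical integrals are determined by limiting distributions at sufficiently small coupling. Corollary 3 finds the exact coupling at which the values for correlated and independent Gaussian arguments separate.

Recent thresholds for aligning several Gaussian graphs or databases [18–20] concern hidden permutations. Group synchronization [21] concerns direct observations of products $O_aO_b^T$. To our knowledge, the threshold for model (2) has not been obtained before.

Three limitations remain. Theorems 1 and 2 require Gaussian templates and do not cover $\lambda=1$. We do not claim that $q_a$ is the Bayes-optimal overlap. Finally, Theorem 4 requires a hint, and its converse applies only to hint-linear estimators. Whether $\Lambda=1$ is the information-theoretic threshold for the extensive spike model is an open question.

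## Appendix A: Counting Invariants and the Proof of Theorem 1

Let $L_O$ be the density of $(R,Y)$ given the rotations, relative to $Q$, so that $L=\int L_O\,dO$. Mehler's formula gives
$$
L_O=\sum_{\mathbf m}\rho^{\mathbf m}\sum_h h(R)\,h(O\cdot Y).
$$
Here $\mathbf m=(m_e)$ is a multidegree, $\rho^{\mathbf m}=\prod'_e\rho_e^{m_e}$, and $h$ runs over an orthonormal basis of the Hermite polynomials of multidegree $\mathbf m$.

Wick ordering identifies this Hermite space, as a representation of $\prod_a\mathrm O(N_a)$, with the homogeneous polynomials of multidegree $\mathbf m$. Let $\psi_{\mathbf m}$ be its character. Orthonormality gives
$$
\mathbb E_Q[L_OL_{O'}]=K(O^{-1}O'),\qquad K=\sum_{\mathbf m}\rho^{2\mathbf m}\psi_{\mathbf m}.
$$
The series converges absolutely, because the dimensions grow polynomially in $\mathbf m$.

The integral $\int\psi_{\mathbf m}\,dO$ is the dimension of the invariant polynomials of multidegree $\mathbf m$. Likewise, $\int\psi_{\mathbf m}\,(\operatorname{Tr}O_a)^2\,dO$ is the dimension of the equivariant polynomial maps of that multidegree into $N_a\times N_a$ matrices.

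We use the first fundamental theorem for orthogonal groups: invariant tensors are spanned by complete pairwise contractions of indices [22]. Hence the invariants are spanned by products of traces along closed walks. The equivariant maps are spanned by such products times one matrix product along a walk $a\to a$, possibly empty.

Every nonempty closed walk has $\rho_w^2\le\lambda^{|w|}\le\lambda$. Counting the spanning sets, with the product over nonempty closed walks, yields
$$
\mathbb E_QL^2=\int K\,dO\le\prod_w\frac1{1-\rho_w^2}\le\exp\Big(\frac{\sum_{n\ge1}\operatorname{Tr}A^n}{1-\lambda}\Big)\le B,
$$
$$
\int K\,(\operatorname{Tr}O_a)^2\,dO\le B\sum_{n\ge0}(A^n)_{aa}\le\frac B{1-\lambda}.
$$
The first line proves (a), since $P(E)\le\sqrt{B\,Q(E)}$ for every event $E$.

For (b), put $M=\int L_O\,O_a\otimes O_a\,dO$. The second line says that $\mathbb E_Q\|M\|_F^2\le B/(1-\lambda)$. By Cauchy–Schwarz,
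$$
\mathbb E_P(\operatorname{Tr}\hat O_a^TO_a)^2=\mathbb E_Q\langle\hat O_a\otimes\hat O_a,M\rangle\le N_a\sqrt{B/(1-\lambda)}.
$$

For (c), let $\gamma_e=\rho_e^2/(1-\rho_e^2)$, and consider the models with signal-to-noise ratios $t\gamma_e$. Write $D(t)=\mathrm{KL}(P\|Q)$. Since $Y\to S\to R$ is a Markov chain, $D$ is the mutual information of $S$ and $R$ minus their conditional mutual information given $Y$.

The I-MMSE identity [23] states that the derivative of mutual information in a Gaussian channel, with respect to the signal-to-noise ratio, is half the minimum mean squared error. Applying it to both terms gives
$$
D'(t)=\frac12{\sum_e}'\gamma_e\,\Delta_e(t).\tag{A1}
$$
Here $\Delta_e(t)$ is $n_e/(1+t\gamma_e)$ minus a nonincreasing function of $t$. So $\Delta_e(t)\ge\Delta_e(1)-n_e\gamma_e(t-1)$ for $t\ge1$.

Integrate (A1) over $[1,1+1/N]$. For large $N$, part (a) still applies at the right endpoint and gives $D\le\log\mathbb E_QL^2\le C$. Thus $N^{-1}\sum'_e\gamma_e\Delta_e(1)\le C$, which is (c). For bounded $N$ the claim is trivial. ∎

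## Appendix B: The Gluing Expansion

All our constructions are equivariant, so in Appendices B–D we set $O_a=I$. Then $R$ and $Y$ are jointly Gaussian, and the covariance between $R_e$ and $Y_f$ is $\rho_e$ times (1).

Consider a product of traces, each a product of Wick-ordered words. Draw each trace as a circle of letters. The gap between two consecutive letters is a *corner*, and it carries a matrix index. A corner between two different words is a *junction*.

By Wick's theorem [24], the expectation is a sum over *gluings*. A gluing pairs all the letters, never pairs two letters of the same word, and selects one of the two terms of (1) for each pair. We call this selection the *twist*. The gluing is *compatible* with the edge labels if paired letters carry equal or reversed edges, as their twists require. A pair is *mixed* if it joins an $r$ to a $y$.

Each pair identifies the two corners of one letter with those of the other. The corners thus split into cycles, called *faces*. The degree of a face is its number of corners. A face $f$ in block $a(f)$ gives a free index, and each corner carries a normalization $N_{a(f)}^{-1/2}$. A compatible gluing therefore contributes
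$$
\prod_{\text{mixed pairs}}\rho_e\ \prod_fN_{a(f)}^{\,1-\deg f/2}.\tag{B1}
$$

Let $\nu=\sum_f(1-\deg f/2)$, which is the number of faces minus the number of pairs. We use three facts.

1. Every contribution is nonnegative.
2. A face of degree one is a corner whose two neighbors are paired with each other. It must be a junction.
3. By Euler's formula, a connected gluing of $V$ circles has $\nu\le2-V$, with equality exactly when the resulting surface is a sphere.

In particular, the trace of a fixed polynomial has mean $O(N)$ and variance $O(1)$.

## Appendix C: The Walk Operator Is Asymptotically of Rank One

Fix a vertex $a$, and write $\omega=\omega_a$. Put $\kappa=2$ if the graph is bipartite and $\kappa=1$ otherwise. By Perron–Frobenius,
$$
\lambda^{-m}(A^m)_{bb'}\to\kappa\,x_bx_{b'},\tag{C1}
$$
where in the bipartite case $m$ has the parity of the distance from $b$ to $b'$. Because $\ell$ is even, this parity holds in every nonzero term below.

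### 1. The Hilbert–Schmidt norm

**Lemma 5.** $\ \limsup_N\mathbb E\|T\|_{\mathrm{HS}}^2\le\kappa^2\omega^2$.

*Proof.* We have
$$
\mathbb E\|T\|_{\mathrm{HS}}^2=\lambda^{-2\ell}\sum_{w,w'}\rho_w\rho_{w'}\,\mathbb E\Big[\operatorname{Tr}\big(\mathopen{:}r_w\mathclose{:}^T\mathopen{:}r_{w'}\mathclose{:}\big)\operatorname{Tr}\big(\mathopen{:}y_w\mathclose{:}^T\mathopen{:}y_{w'}\mathclose{:}\big)\Big].
$$
There are two circles and four junctions. Number the $2\ell$ *positions* along $w$ and then along $w'$. Each position has one $r$-letter and one $y$-letter. We fix a gluing first and then sum over compatible $w,w'$.

*Step 1: counting gluings.* Let $h$ be the number of corners on faces of degree at least three. There are at most four faces of degree one, so $\nu\le2-h/6$. The face factor in (B1) is at most $C^hN^\nu$.

Cut the circles at all corners of those faces that have degree different from two or contain a junction. This makes at most $h+8$ segments, each inside one word. Two letters meeting at an uncut corner have partners that also meet at an uncut corner. The segments are therefore glued whole, in pairs, which we call *bands*.

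The cuts, the pairing of segments and their twists determine the gluing. Hence at most $(C\ell)^{2(h+8)}$ gluings have a given $h$.

*Step 2: summing over walks.* Let $J$ be the number of $r$–$r$ pairs. Each joins a position of $w$ to a position of $w'$. Let $Z_1$ consist of these $J$ positions of $w'$.

A mixed band of length $n$ pairs the $r$-letters at an interval of positions $t$ with the $y$-letters at positions $\varphi(t)=\pm t+\text{const}$. Call it *aligned* if $\varphi(t)=t$ throughout. If it is not aligned, then one of the intervals
$$
\{t:\varphi(t)<t\},\qquad\{\varphi(t):\varphi(t)>t\}
$$
has at least $(n-1)/2$ elements. Let $Z_2$ be such an interval for one chosen unaligned band, or let it be empty.

The edge at each position of $Z=Z_1\cup Z_2$ is determined by the edge at an earlier position. So $(w,w')$ is determined by the edges outside $Z$.

Each position $t\notin Z$ carries a factor $\rho_{e_t}^2$. One power comes from $\rho_w\rho_{w'}$. The other comes from the mixed pair of its $r$-letter, or else from its partner position in $Z_1$. All remaining correlation factors are at most one.

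The complement of $Z$ consists of at most $h+9$ runs, each a walk. By (4), a run of length $m$ sums to at most $\mathbf 1^TA^m\mathbf 1\le k\lambda^m$. The total contribution of the gluing is consequently at most
$$
C^{h+1}\,N^\nu\,\lambda^{-|Z|},\qquad |Z|\ge\max\{J,\,|Z_2|\}.\tag{C2}
$$

*Step 3: nonspherical gluings.* Since $\ell=O(\log N)$, the gluings with $h\ge13$ contribute at most
$$
\sum_{h\ge13}(C\ell)^{2(h+8)}N^{2-h/6}=o(1).
$$
Only polynomially many gluings in $\ell$ remain. Among them, those with $\nu\le-1$ contribute $o(1)$. Those without mixed pairs have $J=\ell$, and each contributes at most $CN^2\lambda^{-\ell}\le C/N$. What is left is connected with $\nu=0$, and is therefore a sphere.

*Step 4: spherical gluings.* On a sphere, each $r$–$r$ pair cuts off an arc of its circle that contains no mixed letter. This arc contains exactly one junction. Its letters are paired without crossings, always from $w$ to $w'$, so they form a ladder around that junction.

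Thus the $r$–$r$ pairs match the first $n$ letters and the last $n'$ letters of $w$ with those of $w'$. The same holds on the other circle, with lengths $m,m'$, and $n+n'=m+m'=J$. The remaining $2M$ letters on each circle, where $M=\ell-J$, are matched by a rotation or reflection of their cyclic orders.

Call the gluing *standard* if $n=m$ and each remaining $r$-letter is paired with the $y$-letter at its own position. We show that all other gluings are negligible.

If $J\ge\ell/2$, then (C2) is exponentially small in $\ell$. Suppose that $J<\ell/2$. There are at most 20 segments, so each of $r_w$ and $r_{w'}$ contains a mixed band of length at least $\ell/40$. If either band is unaligned, (C2) is again exponentially small in $\ell$.

Suppose both are aligned. List the mixed letters on each circle in ascending order along $w$ and then in descending order along $w'$. The first band forces the matching to be the rotation by $n-m$, and the second forces the rotation by $m-n$. Hence $2(n-m)\equiv0$ modulo $2M$. Since $|n-m|\le J<M$, we get $n=m$, and the gluing is standard.

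*Step 5: standard gluings.* Let $b$ and $b'$ be the vertices where the common prefix ends and the common suffix begins. For $n\ge1$, the prefix produces two faces of degree one in block $a$ and one face of degree four in block $b$. These give $N_a/N_b$. For $n=0$ it gives $1$, which is the same expression. The suffix gives $N_a/N_{b'}$, and all other faces have degree two.

The standard gluings therefore sum to
$$
\lambda^{-2\ell}\sum_{n+n'<\ell}\ \sum_{b,b'}(A^n)_{ab}\,(A^{n'})_{ab'}\,\big[(A^{\ell-n-n'})_{bb'}\big]^2\,\frac{N_a^2}{N_bN_{b'}} .
$$
Each term is at most $C\lambda^{-n-n'}$. By (C1) and dominated convergence, the sum tends to
$$
\kappa^2\Big(\sum_{n\ge0}\sum_b\lambda^{-2n}(A^n)_{ab}\,x_b^2\,\frac{\beta_a}{\beta_b}\Big)^2=\kappa^2\omega^2.\qquad∎
$$

### 2. The leading eigenvector

For fixed $p$, define the $N_a\times N_a$ matrix
$$
v_p=\sum_{n=0}^p\lambda^{-n}\sum_b\frac{x_b}{\sqrt{N_b}}\sum_{u:a\to b,\ |u|=n}\rho_u\ \mathopen{:}r_uy_u^T\mathclose{:}\,.
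$$
Here the Wick ordering is joint in $R$ and $Y$. This matrix is used only in the analysis. Let $\omega^{(p)}$ be the series for $\omega$ in Step 5, truncated at $n=p$.

In $\mathbb E\|v_p\|_F^2$, the only spherical gluing of two words is the ladder. It requires equal walks and has face factor $N_a$. Together with the variance bound of Appendix B, this gives, in $L^2$ and for $p'>p$,
$$
\|v_p\|_F^2\to\omega^{(p)},\qquad\|v_{p'}-v_p\|_F^2\to\omega^{(p')}-\omega^{(p)},\qquad\frac{\operatorname{Tr}v_p}{\sqrt{N_a}}\to x_a.\tag{C3}
$$
The last limit holds because every term with $n\ge1$ has a centered trace of bounded variance.

Next expand $\mathbb E\langle v_p,Tv_p\rangle$, whose terms have the form
$$
\mathbb E\operatorname{Tr}\big(\mathopen{:}y_ur_u^T\mathclose{:}\ \mathopen{:}r_w\mathclose{:}\ \mathopen{:}r_{u'}y_{u'}^T\mathclose{:}\ \mathopen{:}y_w\mathclose{:}^T\big).
$$
By positivity we may retain a single family of gluings. Take $w$ to begin with $u$ and end with the reverse of $u'$. Pair these parts of $r_w$ and $y_w$ with the adjacent words, and pair the middle of $r_w$ with the middle of $y_w$.

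A nonempty $u:a\to b$ gives two faces of degree one in block $a$ and one face of degree three in block $b$. With the normalization of $v_p$, its size factor is $N_a/N_b$. An empty $u$ gives $1$. Hence
$$
\mathbb E\langle v_p,Tv_p\rangle\ge\sum_{n,n'\le p}\sum_{b,b'}\frac{(A^n)_{ab}(A^{n'})_{ab'}(A^{\ell-n-n'})_{bb'}}{\lambda^{\ell+n+n'}}\,x_bx_{b'}\frac{N_a^2}{N_bN_{b'}}\ \longrightarrow\ \kappa\,(\omega^{(p)})^2 .
$$
Combining this with Lemma 5 and (C3), we obtain
$$
\limsup_N\ \mathbb E\big\|T-\kappa\,v_p\otimes v_p\big\|_{\mathrm{HS}}^2\le\kappa^2\big[\omega^2-(\omega^{(p)})^2\big].\tag{C4}
$$
The right side tends to zero as $p\to\infty$.

## Appendix D: The Algorithm and the Proof of Theorem 2

**Computing $T$.** Let $\mathcal T(R,Y)$ be the block matrix whose $(a,b)$ block is $\sum_{e:a\to b}\rho_e\,r_e\otimes y_e$. For independent standard Gaussian families $G,G'$,
$$
T=\lambda^{-\ell}\,\mathbb E_{G,G'}\big[\mathcal T(R+iG,\,Y+iG')^\ell\big]_{aa}.
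$$
With probability tending to one, all $r_e,y_e$ have operator norm at most $C$. The operator norms of the normalized blocks of $G,G'$ have $4\ell$-th moments at most $C^\ell$.

One sample of the expression above therefore has mean squared Hilbert–Schmidt norm at most $N^2C^\ell\le N^{C'}$. Average $N^{C'+1}$ samples and take the real part. In polynomial time this gives a symmetric $\tilde T$ with $\|\tilde T-T\|_{\mathrm{HS}}\to0$ in probability.

**Alignment.** Let $\hat O_a$ be a top eigenvector of $\tilde T$, scaled so that $\|\hat O_a\|_F^2=N_a$. Put $U_{a,p}=\sqrt{N_a/\omega_a}\,v_p$.

Apply (C4), Markov's inequality and the Davis–Kahan bound at an index $p'>p$. Then use (C3) to pass from $p'$ to $p$, and let $p'\to\infty$. This gives numbers $\eta_p\to0$ such that, for each fixed $p$, with probability tending to one,
$$
\min_\pm\|\hat O_a\mp U_{a,p}\|_F\le\eta_p\sqrt N.\tag{D1}
$$
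By (C3), $\operatorname{Tr}U_{a,p}/N_a\to x_a/\sqrt{\omega_a}$. This proves (a).

**Denoising.** Fix $e:a\to b$ and define
$$
Z=\hat O_ay_e\hat O_b^T,\qquad Z_p=U_{a,p}\,y_e\,U_{b,p}^T,\qquad z=y_e-\rho_er_e .
$$
The matrix $z$ is the normalized error of linear shrinkage. It is uncorrelated with the $r$-letters and has nonnegative covariances with the $y$-letters. So all gluings in $\mathbb E\operatorname{Tr}z^TZ_p$ and $\mathbb E\operatorname{Tr}r_e^TZ_p$ are nonnegative.

Keep only the constant terms $\sqrt{q_a}\,I$ and $\sqrt{q_b}\,I$ of the two $U$'s, and use the variance bound. With probability tending to one,
$$
\operatorname{Tr}z^TZ_p\ge c_0N,\qquad\operatorname{Tr}r_e^TZ_p\ge c_0N,
$$
where $c_0>0$ does not depend on $p$.

By (D1), there is a sign $\sigma$ for which the nuclear norm satisfies $\|\sigma Z-Z_p\|_*\le C\eta_pN$, with $C$ independent of $p$. The matrices $r_e$ and $z$ have bounded operator norms. For $p$ large, it follows that $\sigma$ is the observable sign of $\operatorname{Tr}r_e^TZ$, and that $\operatorname{Tr}z^T(\sigma Z)\ge3c_0N/4$.

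Let $\hat Z$ be $\sigma Z$ with its singular values capped at a constant $M$. Mirsky's inequality for singular values gives
$$
\|\sigma Z-\hat Z\|_*=\sum_i\big(s_i(Z)-M\big)_+\le C\eta_pN+\|Z_p\|_F^2/M .
$$
Also $\|Z_p\|_F^2\le C_pN$ with probability tending to one. Choose first $p$ and then $M$ large. Then $\operatorname{Tr}z^T\hat Z\ge c_0N/2$ with probability tending to one.

Since $\|\hat Z\|_{\mathrm{op}}\le M$ always, $\operatorname{Tr}z^T\hat Z/N$ is bounded in $L^2$. Thus $\mathbb E\operatorname{Tr}z^T\hat Z\ge c_0N/3$ for large $N$. Consider the estimator
$$
\hat S_e=\rho_eR_e+\theta\,(N_aN_b)^{1/4}\hat Z .
$$
It lowers the expected squared Frobenius error by at least $\sqrt{N_aN_b}\,N\,(2\theta c_0/3-\theta^2M^2)$. Taking $\theta=c_0/(3M^2)$ proves (b).

**Relative entropy.** In the family of models used for (A1), $\lambda>1$ persists on an interval $t\in(t_0,1]$. For each such $t$, part (b) gives $\liminf_N\Delta_e(t)/N^2>0$. Fatou's lemma and (A1) give $\liminf_N D(1)/N^2>0$. ∎

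## Appendix E: Proof of Corollary 3

Writing out the Gaussian densities gives
$$
\log L=\log I-{\sum_e}'\Big[\frac{n_e}2\log(1-\rho_e^2)+\frac{\rho_e^2\,(\|R_e\|_e^2+\|Y_e\|_e^2)}{2(1-\rho_e^2)}\Big].
$$
Hence $\mathbb E\log I=F_0+\mathbb E\log L$ under either law.

The integral $I$ is invariant under rotations of $R$, so under $P$ we may again set $O_a=I$. The gradients of $\log I$ and $\log L$ have norm at most $C\sum'_e(\|R_e\|_e+\|Y_e\|_e)$. By the Gaussian Poincaré inequality, both have variance $O(N^2)$ under $P$ and under $Q$.

We have $\mathbb E_P\log L=\mathrm{KL}(P\|Q)$, and $\mathbb E_Q\log L\le0$ by Jensen's inequality. Together with Theorem 2, this proves (b).

If $\lambda<1$, then $0\le\mathrm{KL}(P\|Q)\le\log B$. The Paley–Zygmund inequality gives $Q(L\ge1/2)\ge1/(4B)$. The variance bound then forces $\mathbb E_Q\log L\ge-CN$, which proves (a). ∎

## Appendix F: Proof of Theorem 4

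Rotate the rows so that $O=I$. Each pair $(R_eR_e^T,Y_eY_e^T)$ has a limiting joint distribution [25]. The pairs are independent and invariant under orthogonal conjugation. They are therefore asymptotically free from one another and from the circular limit of $G$ [26, 27].

We work in the limit, with trace $\tau$ and norm $\|V\|^2=\tau(V^TV)$. The squared overlap of an estimator $V$ is $\tau(V)^2/\|V\|^2$.

By freeness, alternating products of centered elements are orthogonal unless their sequences of sessions agree. When the sequences agree, their inner product factorizes. The alternating products $f_u$ of the nonconstant polynomials $f_j$, including the empty product, thus form an orthonormal basis for the data polynomials. The products $g_v$ do the same for the template polynomials. The elements $f_uGg_v^T$ are orthonormal, and they are orthogonal to everything that does not involve $G$.

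**Part (a).** Write $V=\sum c_{uv}f_uHg_v^T$. Then $\|V\|^2\ge\sum c_{uv}^2$ and $\tau(V)=\sqrt\varepsilon\sum c_{uv}\,\tau(f_ug_v^T)$. By Cauchy–Schwarz,
$$
\frac{\tau(V)^2}{\|V\|^2}\le\varepsilon\sum_{u,v}\tau(f_ug_v^T)^2=\varepsilon\sum_{\ell\ge0}Z_\ell,\qquad Z_\ell=\sum_{e_1\ne e_2\ne\cdots\ne e_\ell}\chi_{e_1}\cdots\chi_{e_\ell}.
$$
Only consecutive sessions are required to differ. Splitting an arbitrary word in the sessions into maximal constant runs shows that $\sum_\ell Z_\ell=\sum_{n\ge0}\Lambda^n=1/(1-\Lambda)$.

**Part (b).** Truncate each $C^e$ to finitely many indices, keeping $\Lambda>1$, and use $\chi_e$ for the truncated sums. Discard sessions with $\chi_e=0$.

Let $\mu>1$ solve $\sum_e\chi_e/(\mu+\chi_e)=1$. The matrix with entries $\chi_e\mathbf 1_{e\ne f}$ has eigenvalue $\mu$, with positive eigenvector $\chi_e/(\mu+\chi_e)$. Hence $c\mu^\ell\le Z_\ell\le C\mu^\ell$.

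Define
$$
\mathcal D_e(M)=\sum_{j,l\ge1}C^e_{jl}\,f_j(R_eR_e^T)\,M\,g_l(Y_eY_e^T),\qquad\mathcal V_\ell=\sum_{e_1\ne\cdots\ne e_\ell}\mathcal D_{e_1}\cdots\mathcal D_{e_\ell}.
$$
Orthonormality gives $\|\mathcal V_\ell(G)\|^2=Z_\ell$.

Write $\mathcal D_e(I)=\chi_eI+\xi_e$, where $\xi_e$ is centered and belongs to the algebra of session $e$. Expanding from the inside,
$$
\mathcal D_{e_1}\cdots\mathcal D_{e_\ell}(I)=\prod_t\chi_{e_t}\,I+\sum_{n=1}^\ell\Big(\prod_{t>n}\chi_{e_t}\Big)\,\mathcal D_{e_1}\cdots\mathcal D_{e_{n-1}}(\xi_{e_n}).
$$
The elements $\mathcal D_{e_1}\cdots\mathcal D_{e_{n-1}}(\xi_{e_n})$ are sums of alternating centered products. They are centered and mutually orthogonal, with squared norms $\chi_{e_1}\cdots\chi_{e_{n-1}}\|\xi_{e_n}\|^2$.

Summing over $e_{n+1},\dots,e_\ell$ gives each of them a coefficient at most $C\mu^{\ell-n}$. Therefore
$$
\tau\big(\mathcal V_\ell(I)\big)=Z_\ell,\qquad\|\mathcal V_\ell(I)\|^2\le C\sum_{n=0}^\ell\mu^{2(\ell-n)}\mu^n\le C\mu^{2\ell}.
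$$
The estimator $\mathcal V_\ell(H)$ has squared overlap at least
$$
\frac{\varepsilon Z_\ell^2}{C\varepsilon\mu^{2\ell}+Z_\ell}.
$$
Once $\mu^\ell\ge1/\varepsilon$, this exceeds a positive constant that does not depend on $\varepsilon$. ∎

## References

1. I. D. Landau, G. C. Mel and S. Ganguli, *Singular vectors of sums of rectangular random matrices and optimal estimation of high-rank signals: the extensive spike model*, arXiv:2306.00340.
2. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. 33 (2005).
3. F. Benaych-Georges and R. R. Nadakuditi, J. Multivariate Anal. 111 (2012).
4. J. Bun, R. Allez, J.-P. Bouchaud and M. Potters, IEEE Trans. Inf. Theory 62 (2016).
5. E. Troiani, V. Erba, F. Krzakala, A. Maillard and L. Zdeborová, *Optimal denoising of rotationally invariant rectangular matrices*, arXiv:2203.07752.
6. F. Pourkamali and N. Macris, *Rectangular rotational invariant estimator for general additive noise matrices*, ISIT (2023).
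7. A. Guionnet and O. Zeitouni, *Large deviations asymptotics for spherical integrals*, J. Funct. Anal. 188 (2002).
8. A. Guionnet and J. Huang, *Asymptotics of rectangular spherical integrals*, J. Funct. Anal. (2023).
9. B. Sundborg, Nucl. Phys. B 573 (2000).
10. O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas and M. Van Raamsdonk, Adv. Theor. Math. Phys. 8 (2004).
11. J. Pasukonis and S. Ramgoolam, *Quivers as calculators*, JHEP (2013).
12. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Ann. Statist. 46 (2018).
13. D. Kunisky, C. Moore and A. S. Wein, *Tensor cumulants for statistical inference on invariant distributions*, FOCS (2024).
14. L. Ganassali, L. Massoulié and G. Semerjian, *Statistical limits of correlation detection in trees*, Ann. Appl. Probab. (2024).
15. L. Massoulié, *Community detection thresholds and the weak Ramanujan property*, STOC (2014).
16. S. B. Hopkins and D. Steurer, *Efficient Bayesian estimation from few samples*, FOCS (2017).
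17. B. Collins, A. Guionnet and E. Maurel-Segala, *Asymptotics of unitary and orthogonal matrix integrals*, Adv. Math. 222 (2009).
18. L. Vassaux and L. Massoulié, *The feasibility of multi-graph alignment: a Bayesian approach*, arXiv:2502.17142.
19. B. Even and L. Ganassali, *Statistical-computational gap in multiple Gaussian graph alignment*, arXiv:2512.00610.
20. *Matching Gaussian databases with unknown geometry: from database alignment to graph alignment*, arXiv:2612.35029.
21. E. Romanov and M. Gavish, *The noise-sensitivity phase transition in spectral group synchronization over compact groups*, arXiv:1803.03287.
22. H. Weyl, *The Classical Groups* (Princeton, 1939); C. Procesi, Adv. Math. 19 (1976).
23. D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory 51 (2005).
24. S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997).
25. F. Benaych-Georges, *Rectangular random matrices, related convolution*, Probab. Theory Relat. Fields 144 (2009).
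26. B. Collins and P. Śniady, Commun. Math. Phys. 264 (2006).
27. J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).
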